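\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\title{Exact asymptotic distribution of change-point estimates\\ in Gaussian sequences with densely spaced changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We derive the asymptotic distribution of a likelihood estimate of each change-point in the mean of a Gaussian sequence when the changes are too close together to be treated one at a time. They may occupy a fixed fraction $p$ of the time points. The successive means are known, the change-points are placed at random, and the estimate maximizes the likelihood summed over the positions of the other changes. If $\eta$ is the root mean square standardized change, then the error multiplied by $\eta^2/(1-p)$ converges, as $\eta\to0$, to the location of the maximum of $B(x)-|x|/2$, where $B$ is Brownian motion. This is the law of a single isolated change, and the whole conditional distribution of the change-point has the single-change limit as well. The result covers independently generated means in any dimension, including dimension one, and equidistant multivariate means. For the latter, observed in continuous time, $\eta$ need not be small and the limit does not depend on the frequency of the changes at all. The derivation is based on an invariance property of the forward recursion, obtained from the Brownian version of Burke's theorem.
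\end{abstract}

\section{Introduction}

Many time-ordered records pass through a long list of regimes and stay only briefly in each. Often the list is known, and the task is to date the transitions. A recording is aligned with its transcript in this way, and so is the current through a nanopore with the levels of a reference molecule; see McBain and Viterbo (2026) for a nanopore model with geometric holding times. Such dates are change-point estimates, and one would like to attach confidence intervals to them.

For a single change the distribution theory is classical. Hinkley (1970) showed that the error of the maximum likelihood estimate (mle) converges to the location of the maximum of a two-sided random walk. For small changes the walk becomes a Brownian motion with triangular drift, and the distribution is explicit [Ibragimov and Has'minskii (1981), Yao (1987)]. Cobb (1978) proposed reporting the normalized likelihood as a conditional distribution. Fotopoulos, Jandhyala and Khapalova (2010) sought a computable law for a fixed change in a Gaussian mean with known parameters. They reduced the multivariate problem to the Mahalanobis size of the change and compared the unconditional and conditional solutions. Their formula gives the maximum of a random walk the exponential tail of a Brownian maximum, so it is an approximation, and we do not use it. We take up their question, with the same assumption of known parameters, for a sequence with very many changes.

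The available limit theorems for several changes proceed by reduction to one change; see Yao and Au (1989), Bai and Perron (1998), Cho and Kirch (2022) and Madrid Padilla et al.\ (2023). These authors allow unknown parameters, but they require the squared size of a change, multiplied by the distance to its neighbors, to tend to infinity. The error is then much shorter than a segment, and the other changes play no part in the limit. When this product stays bounded, the error reaches across neighboring changes, and the likelihood couples all of the unknown positions. To our knowledge no limit distribution has been obtained in that case, even with known parameters.

We show in this article that the single-change law survives the loss of separation. It holds when the error covers a bounded number of segments, and also when it covers an unbounded number. In continuous time with equidistant means, each change-point can be dated asymptotically exactly as well as if it were the only one. In discrete time the only correction is a factor $1-p$, where $p$ is the fraction of time points at which a change occurs. The same conclusion holds for a univariate sequence with small independent levels. There the size of the change being dated drops out of the limit and is replaced by the mean square size of all the changes.

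The likelihood summed over configurations is the partition function of a directed polymer with a planted path. Kim and Lamacraft (2025) studied such polymers in a tracking problem. They found numerically and heuristically a wedge-shaped log-posterior whose width is the inverse squared signal. Gerbino et al.\ (2026) computed the limiting mean entropy of the continuum tracking posterior from exact formulas for the KPZ equation. Neither paper identifies the law of the posterior. We obtain it by applying a change of measure to the Burke theorem of O'Connell and Yor (2001). The resulting invariance is analogous to that of the product shock measures of Belitsky and Sch\"utz (2002); different V-shaped invariant laws, without a planted path, appear in Dunlap and Sorensen (2024). To pass to other Gaussian sequences we use the scaling of Alberts, Khanin and Quastel (2014a). Their theorem needs independent weights, which a univariate sequence does not provide. We replace it by a second moment argument modeled on the conditioning method of Robinson and Wormald, as presented by Janson (1995).

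Section 2 defines the estimate and recalls the single-change law. The main theorems are stated in Section 3, and their consequences for inference in Section 4. Section 5 is a discussion. The proofs occupy Appendices A and B.

\section{The marginal mle and the single-change law}

Let $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$. Given these points and the means, let $Y_1,\dots,Y_n$ be independent vectors in $\R^d$ with
\[
Y_i\sim N(\mu_j,\Sigma),\qquad \tau_j<i\le\tau_{j+1},\quad 0\le j\le K .
\]
The number $K$, the list $\mu_0,\dots,\mu_K$ and the positive definite matrix $\Sigma$ are known. Throughout, $\{\tau_1,\dots,\tau_K\}$ is uniformly distributed over the $K$-subsets of $\{1,\dots,n-1\}$, independently of the means. We write $p=(K+1)/n$ and $\|x\|^2_{\Sigma^{-1}}=x^T\Sigma^{-1}x$.

For inference on $\tau_k$ we sum the likelihood over the other change-points:
\begin{equation}
\pi_k(t)\propto\sum_{\substack{0=t_0<\dots<t_{K+1}=n\\ t_k=t}}
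\exp\Big\{-\frac12\sum_{j=0}^K\ \sum_{t_j<i\le t_{j+1}}\|Y_i-\mu_j\|_{\Sigma^{-1}}^2\Big\},
\qquad \sum_t\pi_k(t)=1 .
\end{equation}
This is the conditional distribution of $\tau_k$ given the data. We call any maximizer $\hat\tau_k$ of $\pi_k$ the \emph{marginal mle}. When $K=1$, $\hat\tau_1$ is Hinkley's mle and $\pi_1$ is Cobb's conditional solution. All of the $\pi_k$ can be computed by forward and backward recursions with $O(nK)$ density evaluations; see Fearnhead (2006) for recursions of this kind.

Let $B$ be a two-sided standard Brownian motion with $B(0)=0$, and put
\begin{equation}
f(x)=\frac{e^{B(x)-|x|/2}}{\int_{\R}e^{B(y)-|y|/2}\,dy},\qquad \xi=\mathop{\rm arg\,max}_{x\in\R} f(x).
\end{equation}
For a single small change, $f$ and $\xi$ are the limits of the rescaled conditional solution and of the rescaled error of the mle. The maximizer $\xi$ is almost surely unique, its law is symmetric, and for $x\ge0$ [Yao (1987)]
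\begin{equation}\label{yao}
P(\xi\le x)=1+\sqrt{\frac{x}{2\pi}}\,e^{-x/8}-\frac{x+5}{2}\,\Phi\Big(-\frac{\sqrt x}{2}\Big)+\frac32\,e^x\,\Phi\Big(-\frac{3\sqrt x}{2}\Big).
\end{equation}

\section{Asymptotic distribution under densely spaced changes}

All parameters, including $d$ and $k$, may depend on $n$. In each case below $\eta^2$ is the mean squared standardized change, and
\[
\eta_*^2=\frac{\eta^2}{1-p}.
\]
We call the index $k$ \emph{interior} if
\begin{equation}\label{int}
\min(k,K-k)\,\eta^4/p^2\to\infty .
\end{equation}
Without any data, $\tau_k$ is known to within order $\sqrt{\min(k,K-k)}/p$. Thus (\ref{int}) says only that this is coarse compared with $\eta^{-2}$.

\subsection{The univariate Gaussian case}

\begin{theorem}\label{t1}
Let $d=1$, $\Sigma=\sigma^2$ and $\mu_j=\mu+\sigma\eta\varepsilon_j/\sqrt2$, where the $\varepsilon_j$ are independent draws from a fixed sub-Gaussian distribution with mean zero and variance one. Suppose that $\eta^2=o(p)$ and $\limsup p<1$. Then, for interior $k$,
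\[
\frac{\eta^2}{1-p}\,(\hat\tau_k-\tau_k)\Rightarrow\xi .
\]
\end{theorem}

For example, $p$ may be fixed, with $\eta\to0$, $n\eta^4\to\infty$ and $k\sim K/2$. In Theorem \ref{t1} the error spans on the order of $p/\eta^2\to\infty$ other change-points.

\subsection{The multivariate Gaussian case}

We consider two arrangements of the means.
\begin{itemize}
\item[(E)] \emph{Equidistant means:} $\|\mu_i-\mu_j\|_{\Sigma^{-1}}=\eta$ for all $i\ne j$. This is the case when each regime raises its own channel by the same amount.
\item[(R)] \emph{Random means:} $\mu_j=\mu+\Sigma^{1/2}\Gamma^{1/2}\varepsilon_j$, where all coordinates of all the $\varepsilon_j$ are independent draws from a distribution as in Theorem \ref{t1}. Here $\eta^2=2\tr\Gamma>0$, and the largest eigenvalue of the covariance matrix $\Gamma$ is $o(p)$.
\end{itemize}
Under (R) the realized means are known to the statistician, and probabilities include their randomness. Let
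\[
f_{n,k}(x)=\eta_*^{-2}\,\pi_k(\tau_k+x/\eta_*^2),
\]
interpolated linearly between lattice points.

\begin{theorem}\label{t2}
Assume {\rm(E)} or {\rm(R)}, with $\eta\to0$, $\eta^2=O(p)$ and $\limsup p<1$. For interior $k$, $f_{n,k}\Rightarrow f$ with respect to the norm $\|\cdot\|_1+\|\cdot\|_\infty$. In particular, $\eta_*^2(\hat\tau_k-\tau_k)\Rightarrow\xi$.
\end{theorem}

Theorem \ref{t1} is the case $d=1$ of (R). The mean spacing is $1/p$, so the condition $\eta^2=O(p)$ describes exactly the range in which the usual separation fails.

\subsection{Continuous observation}

Suppose instead that we observe on $[0,T]$ a Brownian motion with covariance $\Sigma$ and drift $\mu_j$ on $(\tau_j,\tau_{j+1}]$. The change-points are $K$ ordered uniform points. Put $\lambda=(K+1)/T$, and let $\pi_k$ be the conditional density of $\tau_k$.

\begin{theorem}\label{t3}
Replace $p$ by $\lambda$ in {\rm(R)} and in {\rm(\ref{int})}, and put $\eta_*=\eta$. Under {\rm(E)} or {\rm(R)}, if $\eta^2=O(\lambda)$, the conclusions of Theorem \ref{t2} hold.

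In particular, under {\rm(E)} with any fixed $\eta>0$ and $\lambda>0$, we have $\eta^2(\hat\tau_k-\tau_k)\Rightarrow\xi$ as $\min(k,K-k)\to\infty$.
\end{theorem}

\section{Performance of the unconditional and conditional solutions}

By (\ref{yao}), $P(|\xi|\le11.03)\approx0.95$, so that
\begin{equation}\label{ci}
\hat\tau_k\pm11.03\,(1-p)/\eta^2
\end{equation}
is an asymptotic 95\% interval. The first part of the following corollary shows that this level is attained within a single long record: about 95\% of the $K$ intervals (\ref{ci}) cover their change-points. The second part shows that the best possible accuracy is that of the single-change problem. The third treats Cobb's solution.

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{t2} or \ref{t3}, and let $k$ be interior.
\begin{itemize}
\item[\rm(i)] For every $x$, $K^{-1}\sum_{j=1}^K I\{\eta_*^2(\hat\tau_j-\tau_j)\le x\}\to P(\xi\le x)$ in probability.
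\item[\rm(ii)] For $x>0$, the supremum over all estimators $\tilde\tau$ of $P(\eta_*^2|\tilde\tau-\tau_k|\le x)$ converges to $E\sup_y\int_{y-x}^{y+x}f$.
\item[\rm(iii)] For $0<\alpha<1$, the size of the smallest set of $\pi_k$-probability at least $1-\alpha$, multiplied by $\eta_*^2$, converges in law to $\inf\{|A|:\int_Af\ge1-\alpha\}$.
\end{itemize}
\end{corollary}

\section{Discussion}

Separation of the change-points has been the route to the law (\ref{yao}), but for known means it is not necessary for that law. The reason is Lemma \ref{l1} below. The evidence that reaches a change-point from one side is an exponential Brownian motion with triangular drift. Passing it through one more segment of exponentially distributed length leaves its law unchanged, whatever the mean length. As a check, Dufresne's identity gives $E\log\int e^{B(x)-|x|/2}dx=1+\gamma_E+\log2$, where $\gamma_E$ is Euler's constant. This is the limiting entropy that Gerbino et al.\ (2026) found by a different method.

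The theorems concern randomly placed changes and make no claim about the worst configuration. They do not cover unknown means, the joint maximizer of the likelihood over all $K$ positions, or random means in a fixed dimension with $\eta^2$ of the same order as $p$.

\appendix
\section{Proof of the theorems}

\subsection*{Notation and elementary facts}

Multiply time by $p$ (read $\lambda$ for $p$ in Theorem \ref{t3}), so that the spacings $\Delta_j=\tau_{j+1}-\tau_j$ have mean one. The change-points then lie in $\T=h\mathbb Z$ with $h=p$, or in $\T=\R$, in which case we put $h=0$. When $h>0$, densities and integrals over positions of change-points refer to $h$ times counting measure.

Put $I_j=(\tau_j,\tau_{j+1}]$ and $N(r)=j$ on $I_j$. We may take the data to be the vectors $\nu_j=p^{-1/2}\Sigma^{-1/2}(\mu_j-\mu)$ and the process
\[
dY(r)=\nu_{N(r)}\,dr+dW(r),
\]
where $W$ is standard Brownian motion. Filling in between lattice points, and continuing $Y$ as pure noise outside the sample, adds no information. Let $\theta^2=\eta^2/(2p)$. Under (E) the likelihood ratios involve only the mutual distances of the means, so we take $\nu_j=\theta e_j$ with orthonormal $e_j$. Under (R), $\nu_j$ has covariance $G=\Gamma/p$, with $\tr G=\theta^2$ and $\|G\|\to0$.

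It suffices to argue along subsequences on which $\theta\to\theta_0\in[0,\infty)$. If $\theta_0>0$, then $h\to0$. Put
\[
\kappa=\frac{\theta^2}{1-h},\qquad
\Lambda=\begin{cases}(1-h)/\theta^4,&\theta_0=0,\\ 1,&\theta_0>0.\end{cases}
\]
Let $g_n(x)=\kappa^{-1}\pi_k(\tau_k+x/\kappa)$, and let $g$ be the density proportional to $e^{\sqrt2B(x)-|x|}$. By Brownian scaling, we must show that $g_n\Rightarrow g$. The letter $C$ denotes constants that do not depend on $n$.

For a deterministic matrix $A$, put $H_A=\sum_{j,l}A_{jl}\langle\nu_j,\nu_l\rangle$. Under (E), $H_A=\theta^2\tr A$. Under (R),
\begin{equation}\label{var}
EH_A=\theta^2\tr A,\qquad \operatorname{Var}H_A\le C\tr(G^2)\|A\|_F^2\le C\theta^4\|A\|_F^2 .
\end{equation}
The Hanson--Wright inequality [Rudelson and Vershynin (2013)], applied to $A\otimes G$, gives
\begin{equation}\label{hw}
Ee^{|H_A-EH_A|}\le C\exp(C\theta^4\|A\|_F^2)\qquad\text{if }\theta^2\|A\|\le1/C .
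\end{equation}

A \emph{free sequence} has independent identically distributed spacings, exponential if $h=0$ and $h$ times a geometric variable otherwise. An \emph{$m$-bridge} from $s$ to $t$ is obtained by placing $m-1$ points uniformly in $\T\cap(s,t)$. It is a free sequence conditioned on its $m$th point. Fix a small $c_0>0$, and call a bridge \emph{regular} if its mean spacing $(t-s)/m$ is within $c_0$ of one. Writing conditional probabilities as ratios and using Stirling's formula gives the first two facts below, uniformly over regular bridges with $m$ large.
\begin{itemize}
\item[(F1)] Any two thirds of the spacings have a bounded density relative to a free sequence whose mean is within $O(m^{-1/2})$ of the mean spacing. So does the path on the first, or the last, two thirds of its time span. Any $o(m)$ spacings are asymptotically free in total variation.
\item[(F2)] If $s=r_0<r_1<\dots<r_{\ell+1}=t$, then for all $j_1,\dots,j_\ell$,
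\[
P\{N(r_i)=j_i,\ 1\le i\le\ell\}\le C^{\ell}\sqrt m\prod_{i=0}^{\ell}(r_{i+1}-r_i)^{-1/2}.
\]
\item[(F3)] In any bridge, the expected length of the spacing that covers a given point is at most twice the mean spacing.
\end{itemize}
For (F3), note that the extent of that spacing in either direction is stochastically at most the first spacing.

For a bridge $\gamma=(s=t_a<\dots<t_b=t)$, let $N_\gamma=j$ on $(t_j,t_{j+1}]$, and let
\[
L_\gamma=\exp\Big\{\int_s^t\langle\nu_{N_\gamma(r)},dY(r)\rangle-\frac12\int_s^t|\nu_{N_\gamma(r)}|^2dr\Big\}.
\]
Write $\bar Z_{a,b}(s,t)$ for the average of $L_\gamma$ over $\gamma$. Put $Z_{a,b}(s,t)=\rho_{b-a}(t-s)\bar Z_{a,b}(s,t)$, where $\rho_m$ is the density of a sum of $m$ free spacings of mean one. The kernel $Z_{a,b}$ is the composition of the kernels $Z_{j,j+1}$, each of the form $I(s<t)u(s)v(t)$. Hence all its ordered $2\times2$ minors are nonnegative; that is, it is totally positive of order two.

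The conditional density of $\tau_k$ given the data and $\tau_{k\pm m}$ is
\[
\pi_k^m(t)\propto Z_{k-m,k}(\tau_{k-m},t)\,Z_{k,k+m}(t,\tau_{k+m}).
\]
We define $g_n^m$ from $\pi_k^m$ as $g_n$ was defined from $\pi_k$.

\subsection*{Five lemmas}

The first lemma is an exact identity, and it determines the limit.

\begin{lemma}\label{l1}
Let $h=0$, assume {\rm(E)}, and let $\Delta_a,\dots,\Delta_{b-1}$ be independent standard exponentials. Let $\alpha_a(\tau_a+\cdot)$ and $\beta_b(\tau_b+\cdot)$ be independent copies of $e^{\theta B(t)-\theta^2|t|/2}$, independent of everything else. Define
\[
\alpha_j(t)=\int\alpha_a(s)Z_{a,j}(s,t)\,ds,\qquad \beta_j(s)=\int Z_{j,b}(s,t)\beta_b(t)\,dt .
\]
Then for $a\le j\le b$, the processes $\alpha_j(\tau_j+\cdot)/\alpha_j(\tau_j)$ and $\beta_j(\tau_j+\cdot)/\beta_j(\tau_j)$ are again independent copies of $e^{\theta B(t)-\theta^2|t|/2}$.
\end{lemma}

\begin{proof}
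For $c>0$, let $P_c$ be the law under which $U(t)=\theta B(t)+ct$ and $V$ is an independent two-sided standard Brownian motion. Put
\[
R(t)=\log\int_{-\infty}^te^{U(s)-U(t)+\theta V(t)-\theta V(s)}ds,\qquad \tilde U=U+R-R(0).
\]
The theorem of O'Connell and Yor (2001) on the generalized Brownian queue, which builds on work of Matsumoto and Yor, states that under $P_c$ the process $\tilde U$ has the law of $U$, and its restriction to $(-\infty,0]$ is independent of $R(0)$. By Dufresne (1990), $\theta^{-2}e^{-R(0)}$ has the gamma distribution with shape $c/\theta^2$.

Assume that the assertion holds for $\alpha_j$. Seen from $\tau_j$, this process depends only on earlier spacings and coordinates, so it is independent of $\Delta_j$ and of the noise in coordinate $j$. Place the origin at $\tau_{j+1}$. Let $U(t)=\log\alpha_j(t)+(1+\theta^2/2)t$ and $V=\langle e_j,Y\rangle$, both shifted to vanish at zero. Then
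\[
\tilde U(t)=\log\{\alpha_{j+1}(t)/\alpha_{j+1}(0)\}+(1+\theta^2/2)t .
\]
Given $\tau_j=s<0$, the drift of $U$ is $1+\theta^2$ before $s$ and $1$ after $s$. The drift of $V$ is $\theta$ on $(s,0]$ and zero elsewhere. On $(-\infty,0]$, the density of this law with respect to $P_{1+\theta^2}$ is
\[
e^{U(s)+(1+\theta^2/2)|s|}\cdot e^{-\theta V(s)-\theta^2|s|/2}=e^{U(s)-\theta V(s)+|s|}.
\]
Averaging over $s$ with its density $e^{-|s|}$ gives exactly $e^{R(0)}$.

Since this density is a function of $R(0)$, the process $\tilde U$ on $(-\infty,0]$ is still a Brownian motion with drift $1+\theta^2$, independent of $R(0)$. The factor $e^{R(0)}$ lowers the gamma shape from $1+\theta^{-2}$ to $\theta^{-2}$, which is its value under $P_1$. On $[0,\infty)$, the pair $(U,V)$ is independent of the past and has law $P_1$, and there $\tilde U$ is a function of this pair and of $R(0)$. Hence $\tilde U$ on $[0,\infty)$ is a Brownian motion with drift $1$, independent of its past. This is the assertion for $\alpha_{j+1}$.

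Time reversal gives the assertion for $\beta_j$. The two processes use disjoint spacings and coordinates, so they are independent.
\end{proof}

The next lemma gives the order of the error in all of our models.

\begin{lemma}\label{l2}
Let $\tau'$ be drawn from the conditional law of $\tau$ given any $\sigma$-field that contains the data. For all $j$ and all sufficiently large $R$,
\[
P(\kappa|\tau_j'-\tau_j|>R)\le CR^{-1/4}+C(\theta^4K)^{-1/3}.
\]
\end{lemma}

\begin{proof}
The pair formed by $\tau'$ and the data has the same law as the pair formed by $\tau$ and the data. By the triangle inequality, it suffices to find one estimator of $\tau_j$ that obeys the bound. By time reversal assume $j\le(K+1)/2$. The spacings have variance at most one and are negatively correlated.

Let $\psi$ be Lipschitz, supported on $[-2,2]$, with $\psi(x)=x$ on $[-1,1]$. For $w\ge\max(1,\theta^{-2})$ with $\ell=\lceil w^{3/2}/\theta\rceil\le K/2$, put
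\[
\hat x(t,w)=\frac1{\theta^2\ell}\sum_{i=0}^{\ell-1}\int\psi\Big(\frac{r-t-i}{w}\Big)\langle\nu_{j+i},dY(r)\rangle .
\]
Suppose that $t$ is a function of $\tau_j$ such that $x=(\tau_j-t)/w\in[-1,1]$. The noise part of $\hat x$ has mean square at most $Cw/(\theta^2\ell)$. The signal part is $H_A/(\theta^2\ell)$, where $A_{j+i,l}=\int_{I_l}\psi((r-t-i)/w)\,dr$. We have
\[
|A_{j+i,j+i}-x\Delta_{j+i}|\le C\Delta_{j+i}\big(|\tau_{j+i}-\tau_j-i|+\Delta_{j+i}\big)/w,
\]
so $E|\ell^{-1}\tr A-x|\le C\sqrt\ell/w+\ell^{-1/2}$. Also, by the Cauchy--Schwarz inequality and (F3), applied on each side of $\tau_j$ given $\tau_j$,
\[
E\|A\|_F^2\le Cw\,E\int_{\tau_j-3w}^{\tau_j+\ell+3w}\Delta_{N(r)}\,dr\le Cw(\ell+w),
\]
where the integrand is zero outside the sample. Since $\theta$ is bounded, these estimates and (\ref{var}) give
\[
E|\hat x(t,w)-x|\le C(\theta^2w)^{-1/4}.
\]

Start with $w=(\theta K/4)^{2/3}$, and let $t$ be the multiple of $w$ nearest to $j$. By Chebyshev's inequality, $|t-\tau_j|\le w$ except with probability $C(\theta^4K)^{-1/3}$. Replace $t$ by the multiple of $w/2$ nearest to $t+w\hat x(t,w)$, replace $w$ by $w/2$, and repeat until $w\le R/(2\kappa)$. A step preserves $|t-\tau_j|\le w$ unless $|\hat x-x|>1/4$ at one of the at most three multiples of $w$ within $w$ of $\tau_j$. The probabilities of these failures are bounded by a geometric series with sum at most $CR^{-1/4}$.
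\end{proof}

We now look at blocks of $m=M\lceil\Lambda\rceil$ segments, where $M\ge2$ is a fixed integer. Let $s_\pm$ and $t_\pm$ be the extreme points of $\T$ within $R/\kappa$ of $\tau_a$ and of $\tau_{a+m}$, respectively. With $Z=Z_{a,a+m}$, put
\[
\chi_a=\frac{Z(s_-,t_-)Z(s_+,t_+)}{Z(s_-,t_+)Z(s_+,t_-)},
\]
and let $\chi_a=\infty$ if the denominator vanishes. The following lemma is proved in Appendix B.

\begin{lemma}\label{l3}
{\rm(a)} The density $g_n^m$ converges in law in $L^1$ to a limit that depends only on $M$ and $\theta_0$.

{\rm(b)} Given $R$ and $\epsilon>0$, for every sufficiently large $M$ there is $C_1\ge1$ such that $\limsup P(\chi_a>C_1)\le\epsilon$ for every interior $a$.
\end{lemma}

By the \emph{reference model} we mean the model with $h=0$ and arrangement (E) that has the same $K$, $k$ and $\theta$ as the given one. Lemmas \ref{l2} and \ref{l3} apply to it, with its own $\kappa$ and $\Lambda$.

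\begin{lemma}\label{l4}
For every $\epsilon>0$ there is an $M$ with the following two properties. In the given model, $\limsup E\|g_n-g_n^m\|_1\le\epsilon$. In the reference model, $g_n^m$ can be coupled with $g$ so that $\limsup E\|g-g_n^m\|_1\le\epsilon$.
\end{lemma}

\begin{proof}
Let $\delta>0$. Choose $R$ so that $CR^{-1/4}\le\delta$ in Lemma \ref{l2} and $E\int_{|x|>R}g\le\delta$. Then choose $M_0$ and $C_1$ so that Lemma \ref{l3}(b) holds with $\epsilon=\delta$ in both models. Put $m_0=M_0\lceil\Lambda\rceil$ and $M=JM_0$.

We compare two random laws for the positions $x_{-J},\dots,x_J$ of the changes with indices $k+im_0$. The first is the conditional law given the data and $\tau_{k\pm m}$. In the given model, the second is the conditional law given the data alone. In the reference model we make the $2m$ spacings free, at a cost $o(1)$ by (F1), and take for the second law the chain with the end weights $\alpha_{k-m}$ and $\beta_{k+m}$ of Lemma \ref{l1}. Its marginal at index $j$ is proportional to $\alpha_j\beta_j$. Centered at $\tau_j$ and rescaled, this has exactly the law of $g$.

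In either model the two laws are products of the same kernels $Z_i(x_i,x_{i+1})$, and they differ only in the measures at the two ends. Draw $x$ and $x'$ from them independently. Call a step from $i$ to $i+1$ good if its ratio $\chi$ is at most $C_1$ and both draws are within $R/\kappa$ of the true change-points at both of its ends. A step is bad with probability at most $5\delta+o(1)$. By Markov's inequality, there are at least $J/2$ good steps on each side of zero, except with probability $20\delta+o(1)$.

Condition on the data, on $\tau$, on the end weights and on all the unordered pairs $\{x_i,x_i'\}=\{y_i\le z_i\}$. Let $\sigma_i$ be the sign of $x_i-x_i'$, decided by a fair coin in a tie. The conditional law of the signs is proportional to
\[
u(\sigma_{-J})\,v(\sigma_J)\prod_iw_i(\sigma_i\sigma_{i+1})
\]
for some $u,v\ge0$, where
\[
w_i(1)=Z_i(y_i,y_{i+1})Z_i(z_i,z_{i+1})\ \ge\ w_i(-1)=Z_i(y_i,z_{i+1})Z_i(z_i,y_{i+1}).
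\]
By total positivity, the ratio $w_i(1)/w_i(-1)$ increases when the rectangle is enlarged. It is therefore at most $C_1$ on a good step.

Sum out the signs successively from one end. Each step multiplies the mean of the resulting distribution on $\{-1,1\}$ by $\{w_i(1)-w_i(-1)\}/\{w_i(1)+w_i(-1)\}$. This factor lies in $[0,1]$, and it is at most $1-1/C_1$ on a good step. If $b_-$ and $b_+$ are the means arriving at zero from the two ends, the conditional mean of $\sigma_0$ is $(b_-+b_+)/(1+b_-b_+)$. Its modulus is at most $|b_-|+|b_+|$.

For any set $S$, $I_S(x_0)-I_S(x_0')=\sigma_0\{I_S(z_0)-I_S(y_0)\}$. Hence the expected total variation distance between the two marginals at zero is at most $20\delta+2(1-1/C_1)^{J/2}+o(1)$. Take $\delta$ small and then $J$ large.
\end{proof}

Convergence in $L^1$ does not control a maximizer. For that we need the last lemma, which is also proved in Appendix B. Write $\omega(u,\delta)=\sup_{|x-y|\le\delta}|u(x)-u(y)|$, the supremum being over the whole line.

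\begin{lemma}\label{l5}
For every $\epsilon>0$, $\lim_{\delta\to0}\limsup_nP\{\omega(g_n,\delta)>\epsilon\}=0$.
\end{lemma}

\subsection*{Proof of Theorems \ref{t1}--\ref{t3}}

Take $M$ from Lemma \ref{l4}. By Lemma \ref{l3}(a), $g_n^m$ has the same limit law in the given model and in the reference model. Hence the bounded Lipschitz distance between the laws of $g_n$ and $g$ on $L^1$ has upper limit at most $2\epsilon$. Thus $g_n\Rightarrow g$ in $L^1$.

Convolution with a smooth density supported on $[-\delta,\delta]$ is continuous from $L^1$ to $C_0(\R)$, and it changes $g_n$ uniformly by at most $\omega(g_n,\delta)$. By Lemma \ref{l5}, the convergence therefore holds for $\|\cdot\|_1+\|\cdot\|_\infty$. Since $g$ is continuous, vanishes at infinity and has a unique maximum, the maximizers converge in law. \qed

\subsection*{Proof of Corollary \ref{cor}}

Let $j<j'$ be interior, with $(j'-j)\theta^4\to\infty$. For fixed $M$, the densities $g_n^m$ at $j$ and $j'$ are functions of disjoint sets of spacings, means and noise increments. By (F1) they are asymptotically independent. Lemmas \ref{l4} and \ref{l5} carry this over to the two errors. All but a vanishing fraction of the pairs $(j,j')$ are of this kind. So the average in (i) has mean tending to $P(\xi\le x)$ and variance tending to zero.

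The supremum in (ii) is the expectation of the largest $\pi_k$-probability of an interval of length $2x/\eta_*^2$. This functional and the one in (iii) are continuous on probability densities in $L^1$. By Lemma \ref{l5} and tightness, it makes no difference whether $\pi_k$ is interpolated linearly or by steps. \qed

\section{The likelihood of a block of segments}

In this appendix $m=M\lceil\Lambda\rceil$, and constants may depend on $M$.

\subsection*{Proof of Lemma \ref{l3} when $\theta_0>0$}

Here $m=M$ is fixed and $h\to0$. Any fixed number of spacings converge to independent exponentials. By (\ref{var}) and $\tr G^2\le\theta^2\|G\|\to0$, the Gram matrix of the corresponding $\nu_j$ converges to $\theta_0^2I$. So the processes $\langle\nu_j,Y\rangle$, seen from $\tau_k$ or $\tau_a$, converge locally uniformly in law to those of Lemma \ref{l1} with $\theta=\theta_0$, jointly with the spacings.

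A kernel over $m\ge2$ segments is an integral, or a Riemann sum, of a continuous function of these processes. It converges locally uniformly to a continuous kernel that is positive for $s<t$. This gives (a), in the supremum norm as well as in $L^1$. It also gives (b), once $M$ is so large that $\tau_{a+m}-\tau_a>2R/\kappa+1$ with probability at least $1-\epsilon/2$. \qed

\subsection*{Proof of Lemma \ref{l3} when $\theta_0=0$}

Now $m\asymp\theta^{-4}$ and $\theta^2\kappa\Lambda=(1-h)\kappa^2\Lambda=1$. Shift the indices and the time origin, and give the position $t$ of change $j$ the coordinates
\[
(u,x)=(j/\Lambda,\ \kappa(t-j)).
\]
In these coordinates, an $m$-bridge whose ends converge to $(0,x)$ and $(M,y)$ converges to a standard Brownian bridge $X$ between these points.

Let $Q$ be the law under which $Y=W$ and the $\nu_j$ keep their distribution. Let $\Omega_n=\{|\nu_j|^2\le\theta\text{ for }|j|\le m\}$. Since $E|\nu_j|^{2\ell}\le C_\ell\theta^{2\ell}$ for every $\ell$, we have $P(\Omega_n)\to1$.

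Let $\Xi$ be white noise on $\R^2$. We use the normalized partition function $\mathcal Z=\mathcal Z(0,x;M,y)$ of the continuum polymer [Alberts, Khanin and Quastel (2014b)]. It is the Wiener chaos series in $\Xi$ whose kernels are the finite-dimensional densities of $X$, and it is continuous and strictly positive in its arguments. The series gives
\begin{equation}\label{she}
E\mathcal Z^2=Ee^{\mathcal L},\qquad
E\{\mathcal Z\,\Psi(\Xi(\varphi))\}=E\,\Psi\Big(\Xi(\varphi)+\int_0^M\varphi(u,X_u)\,du\Big).
\end{equation}
Here $\mathcal L=\int_0^M\delta_0(X_u-X_u')\,du$ is the collision local time of two independent bridges, $\varphi$ is a finite vector of smooth compactly supported functions, and $\Psi$ is bounded and continuous.

\medskip\noindent\emph{Step 1: exponential moments.}
Let $\gamma$ and $\gamma'$ be independent regular $m$-bridges, with segments $I_j$ and $I_l'$. Put $A_{jl}=|I_j\cap I'_l|$ and $H(\gamma,\gamma')=H_A$. Then $E_Q(L_\gamma L_{\gamma'}\mid\nu,\gamma,\gamma')=e^{H(\gamma,\gamma')}$. We claim that for every $c$, uniformly in the endpoints and for large $n$,
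\begin{equation}\label{exp}
E\{e^{c|H(\gamma,\gamma')|};\Omega_n\}\le C_c .
\end{equation}

The trace of $A$ is the length of $\{r:N_\gamma(r)=N_{\gamma'}(r)\}$. Integrating (F2) over the simplex gives $E(\theta^2\tr A)^\ell/\ell!\le C^\ell/\sqrt{\ell!}$. So all exponential moments of $\theta^2\tr A$ are bounded.

Call a spacing long if it exceeds $1/\theta$, and obtain $A^\circ$ from $A$ by setting the rows and columns of long spacings to zero. On $\Omega_n$, $|H_A-H_{A^\circ}|$ is at most $\theta$ times the total length of the long spacings of both bridges. The row and column sums of $A^\circ$ show that $\|A^\circ\|\le1/\theta$ and $\|A^\circ\|_F^2\le\sum_j\Delta_j^2I(\Delta_j\le1/\theta)$. For $m$ free spacings and any fixed $c$,
\[
Ee^{c\theta\sum\Delta_jI(\Delta_j>1/\theta)}\le(1+Ce^{-1/(C\theta)})^m,\qquad
Ee^{c\theta^4\sum\Delta_j^2I(\Delta_j\le1/\theta)}\le(1+C\theta^4)^m .
\]
Both are bounded. The bounds pass to bridges by (F1) and the Cauchy--Schwarz inequality over the two halves of the spacings. Now (\ref{hw}) and H\"older's inequality give (\ref{exp}).

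\medskip\noindent\emph{Step 2: the second moment.}
Let both bridges have the same ends, converging to $(0,x)$ and $(M,y)$, and let $\bar Z_n$ be the corresponding value of $\bar Z_{0,m}$. Write the $\ell$th moment of $\theta^2\tr A$ as an integral over $\ell$ times of the probability that the bridges agree at those times. By the local limit theorem and $\theta^2\kappa\Lambda=1$, the rescaled integrand converges to the joint density of $X-X'$ at zero, and (F2) dominates it. So the moments converge, and $\theta^2\tr A\Rightarrow\mathcal L$.

Under (R) the off-diagonal part of $H$ also contributes. Let $S_\gamma(r,r')$ indicate that $r$ and $r'$ lie in the same segment of $\gamma$. Let $S(r,r')$ be the probability of this event for a stationary free sequence of mean one, restricted to $[0,m]^2$. It decays exponentially in $|r-r'|$. In $L^2(\R^2)$ we have $\|S\|_2^2=O(m)$ and
\begin{equation}\label{lln}
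\|A\|_F^2=\langle S_\gamma,S_{\gamma'}\rangle=\|S\|_2^2+o_P(m),\qquad
\langle S,S_\gamma\rangle=\|S\|_2^2+o_P(m).
\end{equation}
Indeed, for free sequences these are integrals of processes with exponentially decaying covariances. The statement passes to each half of the time span by (F1), and the segments covering the midpoint have length $O_P(1)$ by (F3). Along a further subsequence, let
\[
\tfrac12\tr(G^2)\|S\|_2^2\to v<\infty .
\]
Under (E) put $v=0$.

The largest spacing is $O_P(\log m)$. Hence $\theta^2\|A\|\to0$ and $\theta^4\sum_jA_{jj}^2\to0$ in probability. By (\ref{var}), the diagonal part of $H$ is $\theta^2\tr A+o_P(1)$. Both paths are monotone, so $A_{jl}A_{lj}=0$ for $j\ne l$. Given the bridges, the off-diagonal part therefore has variance $\tr(G^2)\sum_{j\ne l}A_{jl}^2\to2v$.

A quadratic form in independent standardized sub-Gaussian variables is asymptotically normal if its matrix has zero diagonal and vanishing operator norm, and its variance converges [de Jong (1987)]. Thus $H\Rightarrow\mathcal L+N(0,2v)$, with independent terms. By (\ref{exp}),
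\begin{equation}\label{second}
E_Q(\bar Z_n^2;\Omega_n)\to e^v\,Ee^{\mathcal L}.
\end{equation}

\medskip\noindent\emph{Step 3: the limit of $\bar Z_n$.}
Put $\varphi_j(r)=\varphi(j/\Lambda,\kappa(r-j))$ and
\[
\Xi_n(\varphi)=\kappa\sum_j\int\varphi_j(r)\langle\nu_j,dY(r)\rangle .
\]
Let $\zeta_n$ be one half of the double Wiener--It\^o integral of the kernel $S\otimes G$ with respect to $Y$. Under (E) put $\zeta_n=0$.

Under $Q$ and given $\nu$, $\Xi_n$ is Gaussian. Its covariances are forms of type $H_A$, with $O(\Lambda/\kappa)$ nonzero entries of size $O(\kappa)$. By (\ref{var}) they converge in probability to those of $\Xi$. The kernel $S\otimes G$ has operator norm $O(\theta^2)$. Diagonalizing it and computing the joint characteristic function gives
\[
(\Xi_n(\varphi),\zeta_n)\Rightarrow(\Xi(\varphi),\zeta),
\]
where $\zeta\sim N(0,v)$ is independent of $\Xi$.

Multiplying $Q$ by $L_\gamma$ adds the drift $\nu_{N_\gamma}$ to $Y$. This adds to each component of $\Xi_n(\varphi)$ a form with entries $\kappa\int_{I_l}\varphi_j$. Given $\gamma$, its mean is $\Lambda^{-1}\sum_j\int_{I_j}\varphi_j$, which converges in law to $\int_0^M\varphi(u,X_u)\,du$. Its variance is at most $C\theta^4\kappa\sum_l\Delta_l^2=o_P(1)$.

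The drift adds two terms to $\zeta_n$. One is a Wiener integral with mean square $O(\theta^6m)=o(1)$. The other is
\[
\frac12\iint S(r,r')\langle G\nu_{N_\gamma(r)},\nu_{N_\gamma(r')}\rangle\,dr\,dr'.
\]
Given $\gamma$, it has mean $\frac12\tr(G^2)\langle S,S_\gamma\rangle$, which tends to $v$ by (\ref{lln}), and variance at most $C\theta^8\sum_l\Delta_l^2=o_P(1)$. Averaging over $\gamma$ and using (\ref{she}), we obtain
\begin{equation}\label{first}
E_Q\{\bar Z_n\Psi(\Xi_n(\varphi),\zeta_n)\}\to E\{\bar Z\,\Psi(\Xi(\varphi),\zeta)\},\qquad \bar Z=e^{\zeta-v/2}\mathcal Z .
\end{equation}

The limit in (\ref{second}) equals $E\bar Z^2$, and $E_Q(\bar Z_n;\Omega_n^c)=P(\Omega_n^c)\to0$. Expanding the square gives
\[
E_Q\{\bar Z_nI_{\Omega_n}-\Psi(\Xi_n(\varphi),\zeta_n)\}^2\to E\{\bar Z-\Psi(\Xi(\varphi),\zeta)\}^2 .
\]
Since $\bar Z$ is a function of $(\Xi,\zeta)$, the right side can be made arbitrarily small by the choice of $\varphi$ and $\Psi$. Hence $\bar Z_n\Rightarrow\bar Z$ under $Q$. The convergence is joint for finitely many endpoints, \emph{with the same $\zeta$ for all of them}. It is also joint with the block from $-m$ to $0$, which has its own independent variable $\zeta'$.

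\medskip\noindent\emph{Step 4: increments.}
Let $s<\tilde s\le s+2/\kappa$ and $d_0=\tilde s-s$, and suppose that the $m$-bridges from $s$ and from $\tilde s$ to $t$ are regular. We claim that, uniformly,
\begin{equation}\label{kol}
E_Q\{\bar Z_{0,m}(s,t)^3;\Omega_n\}\le C,\qquad
E_Q\{|\bar Z_{0,m}(s,t)-\bar Z_{0,m}(\tilde s,t)|^3;\Omega_n\}\le C(\kappa d_0)^{5/4}.
\end{equation}

Given $\nu$, Gaussian hypercontractivity [Nelson (1973)] bounds the $L^3(Q)$ norm of a signed mixture of the $L_\gamma$ by the $L^2(Q)$ norm of the same mixture with $\nu$ replaced by $\sqrt2\nu$. With (\ref{exp}), this gives the first bound. It also bounds the conditional third moment of the difference by $\mathcal D^{3/2}$, where
\[
\mathcal D=\sum_{\gamma'}E\big\{|e^{2H(\gamma,\gamma')}-e^{2H(\tilde\gamma,\gamma')}|\ \big|\ \nu\big\}.
\]
Here $(\gamma,\tilde\gamma)$ is any coupling of the two bridges. The sum has two terms, in which $\gamma'$ is an independent bridge from $s$ or from $\tilde s$.

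The paths $N_\gamma$ and $N_{\tilde\gamma}$ are Markov in time, with the same transitions. Run them independently from $\tilde s$ until they agree, at time $s+D$, and let them coincide afterwards. Their initial difference is the number of changes of $\gamma$ in $(s,\tilde s]$, which has mean at most $Cd_0$. So $P(D>d_0)\le Cd_0$. For free sequences the difference is a symmetric nearest neighbor walk with jump rate bounded below. Started at $z$, it avoids zero for a time $y\ge1$ with probability at most $Cz/\sqrt y$. By (F1) and $D\le2m$, it follows that $P(D>d_0+y)\le Cd_0/\sqrt y$.

Put $D_*=\min(D,\sqrt D)$. The two bounds give $P(D_*>y)\le Cd_0/y$ for all $y>0$. Since $\theta^2D_*\le C$,
\[
E(\theta^2D_*)^{6/5}\le C\kappa d_0 .
\]

Given $(\gamma,\tilde\gamma)$, the difference $H(\gamma,\gamma')-H(\tilde\gamma,\gamma')$ is a difference of two forms $H_A$ in which the intersections are restricted to $(s,s+D]$. For each of them, $E(\tr A)^2\le CD$ by (F2) and $E\|A\|_F^2\le CD$ by (F3). Both quantities are also at most $D^2$. By (\ref{var}), the conditional $L^2$ norm of the difference is at most $C\theta^2D_*$.

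Now use $|e^a-e^b|\le|a-b|(e^a+e^b)$ and Minkowski's inequality. Apply H\"older's inequality first over $(\gamma',\nu)$, with $\frac23=\frac12+\frac16$, and then over $(\gamma,\tilde\gamma)$, with $1=\frac56+\frac16$. By (\ref{exp}),
\[
\|\mathcal DI_{\Omega_n}\|_{3/2}\le C\{E(\theta^2D_*)^{6/5}\}^{5/6}\le C(\kappa d_0)^{5/6}.
\]
This proves (\ref{kol}). By time reversal it also holds for increments in $t$.

Consider $\bar Z_{0,m}$ as a function of either rescaled endpoint, on an interval $I$ of length two on which the bridges are regular. Kolmogorov's continuity estimate gives
\begin{equation}\label{mod}
\Big\|I_{\Omega_n}\sup_I\bar Z_{0,m}\Big\|_{L^3(Q)}\le C,\qquad
\|I_{\Omega_n}\,\omega_I(\bar Z_{0,m},\delta)\|_{L^3(Q)}\le C\delta^{1/13},
\end{equation}
where $\omega_I$ is the modulus of continuity on $I$.

\medskip\noindent\emph{Step 5: conclusion.}
For (a), relabel $k$ as $0$ and condition on $\tau_{\pm m}$. Consider the means and the data in this window, together with the rescaled position $x=\kappa\tau_0$. Their joint law has density
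\begin{equation}\label{F}
F_n(x)=q_n(x)\,\bar Z_{-m,0}(\tau_{-m},x/\kappa)\,\bar Z_{0,m}(x/\kappa,\tau_m)
\end{equation}
with respect to $Q\otimes dx$, where $q_n$ is the rescaled density of the middle point of the bridge.

Suppose that the ends converge to $(-M,0)$ and $(M,y)$. Then $q_n$ converges to the $N(y/2,M/2)$ density $q$. By Steps 3 and 4, $F_n$ converges locally uniformly in law under $Q$ to
\[
e^{\zeta+\zeta'-v}\,q(x)\,\mathcal Z(-M,0;0,x)\,\mathcal Z(0,x;M,y).
\]
Because $E_QF_n=q_n$, the convergence also holds in $L^1$. The variables $\int F_n$ are uniformly integrable, since they and their limit have mean one. Hence, for bounded continuous $\Psi$ on $L^1$,
\[
E\{\Psi(g_n^m)\mid\tau_{\pm m}\}=E_Q\int\Psi\Big(\frac{F_n(x+\cdot)}{\int F_n}\Big)F_n(x)\,dx
\]
converges. The factor $e^{\zeta+\zeta'-v}$ cancels inside $\Psi$. It is independent of $\Xi$ and has mean one, so it drops out of the weight as well. Finally, by (F1), the rescaled displacement $y$ is asymptotically $N(0,2M)$. The limit therefore depends only on $M$, which proves (a).

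For (b), condition on $\tau_{a-m},\tau_a,\tau_{a+m},\tau_{a+2m}$. Their rescaled displacements are tight, and we may assume that they converge. Under $Q$, the four factors $\bar Z$ in $\chi_a$ have finite positive limits, and the ratio of the factors $\rho_m$ is bounded by the local limit theorem. So $\chi_a$ is tight under $Q$.

For large $n$, $\chi_a$ depends only on these three blocks. Their true law has as its $Q$-density a product of three independent factors $\bar Z$. Each factor is uniformly integrable by Step 3, and hence so is the product. Thus $\chi_a$ is tight under the true law. The law of the three blocks does not depend on $a$, so neither does $C_1$. \qed

\subsection*{Proof of Lemma \ref{l5}}

Take $M=2$. When $\theta_0=0$, let $\Omega_n$ be as above, centered at $k$. When $\theta_0>0$, let $\Omega_n=\{|\nu_{k-1}|,|\nu_k|\le2\theta_0\}$. This event is determined by the data, and $\pi_k$ is the conditional expectation of $\pi_k^m$ given the data. The modulus $\omega$ is convex and translation invariant. It therefore suffices to show that
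\begin{equation}\label{goal}
\lim_{\delta\to0}\limsup_nE\{\omega(g_n^m,\delta);\Omega_n\}=0 .
\end{equation}

We begin with a crude bound. The density $\pi_k^1$ is supported on an interval of length $D=\Delta_{k-1}+\Delta_k$. On this interval its logarithm is, up to a constant, a Brownian motion whose variance and drift are bounded on $\Omega_n$. Let $O$ be the largest oscillation of that logarithm over a subinterval of length at most one. Then $\sup\pi_k^1\le Ce^O/\min(1,D)$, and on $\Omega_n$ we have $E(e^{3O/2}\mid\tau,\nu)\le C(1+D)$. By (F1), $P(D\le y)\le Cy^2$. Consequently
\begin{equation}\label{crude}
E\{(\sup\pi_k^1)^{3/2};\Omega_n\}\le C .
\end{equation}
The density $\pi_k^m$ is a conditional expectation of $\pi_k^1$, so it obeys the same bound. When $\theta_0>0$, this uniform integrability and the convergence of $g_n^m$ in the supremum norm give (\ref{goal}).

Let $\theta_0=0$. Let $\mathcal J$ be the interval of those $t$ for which $(t-\tau_{k-m})/m$ and $(\tau_{k+m}-t)/m$ are both within $c_0/2$ of one. The density $\pi_k^1$ vanishes outside $\mathcal J$ unless $\tau_{k-1}$ or $\tau_{k+1}$ lies outside $\mathcal J$. By (F1) and Chernoff's bound, this has probability at most $Ce^{-m/C}$. So (\ref{crude}) and H\"older's inequality give
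\[
\kappa^{-1}E\Big\{\sup_{t\notin\mathcal J}\pi_k^m(t);\Omega_n\Big\}\to0 .
\]

It remains to treat the intervals $I=[i,i+2]$, $i\in\mathbb Z$, that meet $\kappa\mathcal J$. On these the bridges in (\ref{F}) are regular. Given $\tau_{k\pm m}$, the density $g_n^m$ is a translate of $F_n/\int F_n$, while $\int F_n$ is the $Q$-density of the data. The normalization thus cancels. By (\ref{mod}), the contribution of these intervals to the conditional expectation in (\ref{goal}) is at most
\[
\sum_IE_Q\{\omega_I(F_n,\delta);\Omega_n\}\le C\sum_I\Big\{\omega_I(q_n,\delta)+\delta^{1/13}\sup_Iq_n\Big\}.
\]
The density $q_n$ is unimodal. Whenever $\mathcal J$ is nonempty, the local limit theorem approximates it uniformly by a normal density whose variance is bounded away from zero and infinity. Unimodality bounds the terms far from the mode by the tail mass of $q_n$. So the right side tends to zero, uniformly in $\tau_{k\pm m}$, as $n\to\infty$ and then $\delta\to0$. This proves (\ref{goal}). \qed

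\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alberts, T., Khanin, K. and Quastel, J. (2014a). The intermediate disorder regime for directed polymers in dimension $1+1$. \emph{Ann. Probab.} \textbf{42} 1212--1256.
\item Alberts, T., Khanin, K. and Quastel, J. (2014b). The continuum directed random polymer. \emph{J. Stat. Phys.} \textbf{154} 305--326.
\item Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} \textbf{66} 47--78.
\item Belitsky, V. and Sch\"utz, G. M. (2002). Diffusion and scattering of shocks in the partially asymmetric simple exclusion process. \emph{Electron. J. Probab.} \textbf{7}.
\item Cho, H. and Kirch, C. (2022). Bootstrap confidence intervals for multiple change points based on moving sum procedures. \emph{Comput. Statist. Data Anal.} \textbf{175}.
\item Cobb, G. W. (1978). The problem of the Nile: Conditional solution to a changepoint problem. \emph{Biometrika} \textbf{65} 243--251.
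\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} \textbf{75} 261--277.
\item Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.} 39--79.
\item Dunlap, A. and Sorensen, E. (2024). Viscous shock fluctuations in KPZ. arXiv:2406.06502.
\item Fearnhead, P. (2006). Exact and efficient Bayesian inference for multiple changepoint problems. \emph{Stat. Comput.} \textbf{16} 203--213.
\item Fotopoulos, S. B., Jandhyala, V. K. and Khapalova, E. (2010). Exact asymptotic distribution of change-point mle for change in the mean of Gaussian sequences. \emph{Ann. Appl. Stat.} \textbf{4} 1081--1104.
\item Gerbino, F., Giachetti, G., Le Doussal, P. and De Luca, A. (2026). Bayesian monitoring of a diffusive particle in one dimension. arXiv:2609.28655.
\item Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika} \textbf{57} 1--17.
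\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.
\item Janson, S. (1995). Random regular graphs: Asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} \textbf{4} 369--405.
\item Kim, S. W. P. and Lamacraft, A. (2025). Planted directed polymer: Inferring a random walk from noisy images. \emph{Phys. Rev. E} \textbf{111} 024135.
\item Madrid Padilla, C. M., Xu, H., Wang, D., Madrid Padilla, O. H. and Yu, Y. (2023). Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491.
\item McBain, B. and Viterbo, E. (2026). Information rate decomposition for noisy nanopore channels with geometric duplication. arXiv:2606.06808.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} \textbf{12} 211--227.
\item O'Connell, N. and Yor, M. (2001). Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.} \textbf{96} 285--304.
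\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}.
\item Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. \emph{Ann. Statist.} \textbf{15} 1321--1328.
\item Yao, Y.-C. and Au, S. T. (1989). Least-squares estimation of a step function. \emph{Sankhy\=a Ser. A} \textbf{51} 370--381.
\end{list}
\end{document}
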